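\documentclass[reqno]{amsart}
\usepackage{geometry,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[A Transience Criterion for Phase Retrieval at Bounded Dose]{A Transience Criterion for Phase Retrieval of Large Images at Bounded Dose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many photons per pixel are needed to recover a nonvanishing $d\times d$ image, up to a global phase, by scanning it with a probe that need not be compactly supported. Under a regularity condition on the tails of the probe, the optimal mean squared error at dose $\rho$ has order $\min\{1,G(d)/\rho\}$. Here $G(d)$ is, up to constants, a truncated Green function of the random walk generated by the intensity of the probe. Hence a fixed dose suffices for arbitrarily large images if and only if this walk is transient. The lower bound holds for every linear optical detector and every algorithm. The upper bound is attained by far-field ptychography with known random probe phases. Every compactly supported probe requires a dose of order at least $\log d$, whereas the intensity pattern of a hard-edged aperture permits a dose independent of $d$.
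\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

We study the recovery of an image $\x:\Z^2\to\mathbb{C}$ from photon counts collected while a probe is shifted across it. Following \cite{IMP}, we fix $0<p\le q$ and assume that $\x$ belongs to
\[
\mathcal{C}_{p,q}\coloneqq\{\x:\ p\le|\x(n)|\le q\text{ for all }n\in\Z^2\}.
\]
The intensity of the probe is a probability distribution $\mu$ on $\Z^2$. We choose the origin so that $\mu(0)>0$. We assume that the support of $\mu$ generates $\Z^2$, since otherwise even noiseless recovery fails.

A \emph{measurement system with illumination $\mu$} is a linear map $U:\ell^\infty(\Z^2)\to L^2(\Omega)$ such that
\begin{equation}\label{system}
\|U\x\|_{L^2(\Omega)}^2\le\sum_n\mu(n)|\x(n)|^2 .
\end{equation}
This says only that the optics behind the specimen create no light. At \emph{dose} $\rho$ we observe, independently for each shift $u\in\Z^2$, a Poisson process on $\Omega$ with intensity $\rho|U(\x(u+\cdot))|^2$. Each pixel then receives $\rho$ photons on average.

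Write $e(t)=e^{2\pi it}$ and $\T=\mathbb{R}/\Z$. The local correlation measurements of \cite{IMP} correspond to $(U\x)(k)=\langle\x,\mathbf{m}_k\rangle$, with finitely supported $\mu$. The spectrogram with a unit window $\mathbf{w}$ corresponds to $(U\x)(\omega)=\sum_n\mathbf{w}(n)\x(n)e(-n\cdot\omega)$, with $\mu=|\mathbf{w}|^2$. Our main upper bound concerns the \emph{random-phase spectrogram}
\begin{equation}\label{Ustar}
(U_*\x)(s,\omega)\coloneqq\sum_n s(n)\sqrt{\mu(n)}\,\x(n)e(-n\cdot\omega),
\end{equation}
where $\omega\in\T^2$, the $s(n)$ range over the unit circle, and $\Omega$ carries Haar probability measure. It describes a probe whose phases change rapidly in a known way, so that each photon is recorded together with the current pattern $s$.

We measure the quality of a system on the field of view $[d]^2=\{1,\dots,d\}^2$ by its minimax risk
\[
R_d(U,\rho)\coloneqq\inf_{\widehat\x}\ \sup_{\x\in\mathcal{C}_{p,q}}\E\,\min_{t\in\mathbb{R}}\frac1{d^2}\sum_{n\in[d]^2}|\widehat\x(n)-e^{it}\x(n)|^2 ,
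\]
where the infimum is over all estimators. The estimator $\widehat\x=0$ gives $R_d\le q^2$. Our aim is to identify the probes for which $R_d$ stays small as $d\to\infty$ at a fixed dose.

\subsection{Related Work and Implications}

Iwen, Merhi and Perlmutter \cite{IMP} proved that the Lipschitz constant of any reconstruction from locally supported measurements grows with the length of the signal. They drew a warning for the imaging of large objects such as integrated circuits, and asked for matching upper bounds and for a relaxation of the support assumption. Cheng, Daubechies, Dym and Lu \cite{CDDL} found the sharp growth, which is linear for complex signals. Those results concern worst-case noise. For photon noise, Cram\'er--Rao bounds are computed in \cite{WUC}, and classical and quantum Fisher information are compared in \cite{DP}. Such computations do not provide an estimator that works uniformly over large images at a fixed dose.

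The phenomenon we establish has well-known analogues. The least squares recovery of a real function on a planar grid from noisy differences has a logarithmically divergent error \cite{Fried}. Abbe et al.\ \cite{Abbe} showed that angles on a grid can be synchronized from slightly noisy nearest neighbor differences in dimension three and above, but not in dimension two; see also \cite{GS}. For spin systems, recurrence of the couplings prevents the breaking of a continuous symmetry \cite{MW,BPK}. Conversely, transience implies order at low temperature for reflection positive ferromagnets \cite{FILS}.

Our lower bound adapts the classical argument of twisting the phase slowly \cite{Pfister,Abbe}. The main contribution is the converse. Reflection positivity is unavailable here, and a pair of distant pixels contributes far less than one photon's worth of information. Near the threshold no single scale of the probe's tail is strong enough, so all scales must be combined without losing a constant factor at each. We use a block renormalization, in the spirit of the multiscale scheme of \cite{Abbe} for $\Z_2$ synchronization, together with a Kalman-type update at every scale.

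For the question raised in \cite{IMP}, the conclusion has two parts. Under photon noise, the cost of a large planar field of view is only logarithmic. It disappears altogether when the probe has the tails created by diffraction at a sharp edge, although models with compact support discard exactly those tails.

\subsection{Main Results}

The \emph{probe walk} is the random walk on $\Z^2$ whose steps are differences of two independent samples from $\mu$. Define
\[
V(r)\coloneqq I+\sum_{|h|\le r}\mu(h)hh^T,\qquad v(r)\coloneqq\tr V(r),\qquad G(d)\coloneqq\sum_{1\le 2^j\le d}\frac1{v(2^j)} .
\]
We call $\mu$ \emph{regular} if the matrices $V(r)$ have bounded condition numbers and one of the following holds:
\begin{itemize}
\item[(R1)] $v(2r)/v(r)\to1$ as $r\to\infty$;
\item[(R2)] for some $K>1$, we have $v(Kr)\ge2v(r)$ for all large $r$.
\end{itemize}
No symmetry, monotonicity or pointwise bound is assumed. Every $\mu$ with finite second moment is regular. So is every $\mu$ in the domain of attraction, under scalar normalization, of a nondegenerate two-dimensional stable law.

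\begin{thm}\label{lower}
Let $U$ be any measurement system with illumination $\mu$. If the probe walk is recurrent, then $R_d(U,\rho)\to q^2$ as $d\to\infty$ for every fixed $\rho$. If $\mu$ is regular, then
\[
R_d(U,\rho)\ge c\min\{q^2,G(d)/\rho\}
\]
for all $d\ge2$ and $\rho>0$, where $c>0$ depends only on $\mu$.
\end{thm}

\begin{thm}\label{upper}
If $\mu$ is regular, then
\[
R_d(U_*,\rho)\le C\min\{q^2,G(d)/\rho\}
\]
for all $d\ge2$ and $\rho>0$, where $C$ depends only on $\mu$ and $q/p$.
\end{thm}

\begin{corollary}\label{criterion}
Let $\mu$ be regular. The probe walk is transient if and only if $G$ is bounded. If it is transient, then $\sup_dR_d(U_*,\rho)\le C/\rho$. If it is recurrent, then at any fixed dose no system and no estimator is asymptotically better than $\widehat\x=0$.
\end{corollary}

Thus the dose needed for a fixed small relative error has order $G(d)/q^2$. The table lists some cases. The first three follow by computing $v$, and the last is Corollary \ref{aperture}.
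\begin{center}
\begin{tabular}{l|c}
intensity of the probe & order of $G(d)$\\ \hline
finite second moment, e.g.\ compact support & $\log d$\\
$\mu(n)\asymp|n|^{-4}$ & $\log\log d$\\
$\mu(n)\asymp|n|^{-4}\log^\beta|n|$ with $\beta>0$ & $1$\\
focus of a hard-edged aperture & $1$
\end{tabular}
\end{center}

\section{The Proofs of Theorem \ref{lower} and Theorem \ref{upper}}

Replacing $(\x,\rho)$ by $(\x/q,\rho q^2)$, we assume from now on that $q=1$.

Let $\psi(\xi)=1-|\widehat\mu(\xi)|^2$ for $\xi\in\T^2$. This function vanishes only at $0$. By the Chung--Fuchs criterion \cite{Spitzer}, the probe walk is transient if and only if $\int1/\psi<\infty$. We have
\[
2\mu(0)\sum_h\mu(h)(1-\cos2\pi h\cdot\xi)\le\psi(\xi)\le2\sum_h\mu(h)(1-\cos2\pi h\cdot\xi).
\]
Under (R1), summing over dyadic annuli gives $\sum_{|h|>r}\mu(h)\le Cv(r)/r^2$. Therefore, for small $\xi$,
\begin{equation}\label{psi}
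\psi(\xi)\ge c|\xi|^2v(1/(2|\xi|))\ \text{ for regular }\mu,\qquad
\psi(\xi)\le C|\xi|^2v(1/|\xi|)\ \text{ under (R1)}.
\end{equation}
Since $G$ is bounded under (R2), this proves the first assertion of Corollary \ref{criterion}. The other two follow from the theorems.

\begin{proof}[Proof of Theorem \ref{lower}]
Let the entries of $\x$ be independent and uniform on the unit circle. For real $\varphi\in\ell^2(\Z^2)$, the image $\x'=\x e^{i\varphi}$ has the same distribution as $\x$.

Poisson processes with intensities $f^2$ and $g^2$, where $f,g\ge0$, have Hellinger affinity $\exp(-\|f-g\|_{L^2}^2/2)$. Their total variation distance is therefore at most $\|f-g\|_{L^2}$. At each shift we may subtract a constant from $\varphi$ without changing the intensity. By \eqref{system} and Plancherel's theorem, the distance between the laws of the data under $\x$ and $\x'$ thus satisfies
\begin{equation}\label{TV}
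\mathrm{TV}^2\le\rho\sum_u\min_t\sum_n\mu(n)(\varphi(u+n)-t)^2=\rho\int\psi|\widehat\varphi|^2 .
\end{equation}
By duality, the supremum of $(\varphi(u)-\varphi(u'))^2/\int\psi|\widehat\varphi|^2$ equals $\mathcal{R}(u-u')$, where
\[
\mathcal{R}(n)\coloneqq\int_{\T^2}\frac{|1-e(n\cdot\xi)|^2}{\psi(\xi)}\,d\xi .
\]
Fix $u\ne u'$. Put $Z=\x(u)\overline{\x(u')}$, and define $Z'$ likewise from $\x'$.

Suppose that the walk is recurrent. Applying the Riemann--Lebesgue lemma to $1/(\psi+t)$ and letting $t\downarrow0$ shows that $\mathcal{R}(n)\to\infty$ as $|n|\to\infty$. Take $\varphi$ nearly extremal with $\varphi(u)-\varphi(u')=\pi$, so that $Z'=-Z$. Then $S=\E[Z\mid\text{data}]$ satisfies
\[
\E|S|^2=\E[S\overline Z]=\tfrac12\E\big[\overline Z(\E_\x S-\E_{\x'}S)\big]\le C\sqrt{\rho/\mathcal{R}(u-u')} .
\]
Hence the matrix $\Sigma=\E[\x\x^*\mid\text{data}]$, restricted to $[d]^2$, has $\E\|\Sigma\|_F=o(d^2)$. The loss of an estimator is at least $1-d^{-2}|\langle\widehat\x,\x\rangle|^2/\|\widehat\x\|_2^2$. Its expectation is at least $1-d^{-2}\E\|\Sigma\|_F$, which tends to $1$.

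For the second assertion, choose $\varphi$ with $\mathrm{TV}\le1/2$ and $(\varphi(u)-\varphi(u'))^2=\min\{1,\mathcal{R}(u-u')/(8\rho)\}$. Every statistic $S$ satisfies
\[
\E_\x|S-Z|^2+\E_{\x'}|S-Z'|^2\ge\tfrac12(1-\mathrm{TV})|Z-Z'|^2 .
\]
Averaging over $\x$ gives $\E|S-Z|^2\ge c\min\{1,\mathcal{R}(u-u')/\rho\}$. We may assume that $|\widehat\x|\le1$. For $S=\widehat\x(u)\overline{\widehat\x(u')}$, the average of $|S-Z|^2$ over $u,u'\in[d]^2$ is then at most four times the loss.

It remains to check that $\mathcal{R}(n)\ge cG(d)$ when $|n|\ge d/4$. Since $\psi\le1$, we always have $\mathcal{R}(n)\ge2$, which settles case (R2). Under (R1), \eqref{psi} shows that each annulus $2^{-j-1}<|\xi|\le2^{-j}$ with $C\le2^j\le|n|/C$ contributes at least $c/v(2^j)$. This accounts for all but boundedly many terms of $G(d)$.
\end{proof}

The proof of Theorem \ref{upper} needs some preparation. Fix $\x=|\x|e^{i\theta}\in\mathcal{C}_{p,1}$. We may assume that $\rho\ge1$. Constants $C$ depend only on $\mu$ and $p$. Constants $C_M$ may also depend on a large integer $M$, the ratio between successive scales. We write $\|\cdot\|_m$ for sequence norms and $\|\cdot\|_{L^m}$ for moments, and $\avg$ and $\rms$ for averages and root mean squares over finite sets.

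We use Rosenthal's and Burkholder's inequalities \cite{Rosenthal,Burkholder} in the forms
\begin{align}
\Big\|\sum_bf_bZ_b\Big\|_{L^6}&\le C\Big(\|f\|_2\sup_b\|Z_b\|_{L^2}+\|f\|_6\sup_b\|Z_b\|_{L^6}\Big),\label{ros}\\
\Big\|\sum_bZ_b\Big\|_{L^6}^2&\le C\sum_b\|Z_b\|_{L^6}^2.\label{burk}
\end{align}
Both hold for centered variables that can be split into boundedly many independent families. The second also holds for martingale differences.

\medskip\noindent\textbf{The data.}
By randomly halving the photons, which only changes constants, we may assume that we have two independent copies of the data. For a photon at shift $u$ put $\zeta_n=s(n)e(-n\cdot\omega)$. For $n\ne n'$, the sum of $\zeta_n\overline{\zeta_{n'}}$ over these photons has mean $\rho\sqrt{\mu(n)\mu(n')}\,\x(u+n')\overline{\x(u+n)}$. Its deviation from the mean is $O(\sqrt\rho)$ in $L^6$.

Take three points $0,h,h'$ in the support of $\mu$. The moduli of the three corresponding products determine $|\x(u)|$ in a Lipschitz way. The first copy of the data thus gives independent estimates $\alpha(u)\in[p,1]$ with
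\begin{equation}\label{amp}
\big\|\alpha(u)-|\x(u)|\big\|_{L^6}\le C\rho^{-1/2}.
\end{equation}

To the second copy we add, at each $u$, an artificial uniform Poisson process of points $\zeta$ with total mass $\rho$. The rotated points $\zeta'_n=\zeta_ne^{i\theta(u+n)}$ then form a Poisson process with intensity
\[
\rho(1+|\Phi|^2),\qquad\Phi=\sum_n\sqrt{\mu(n)}\,|\x(u+n)|\,\zeta'_n .
\]
Its law is invariant under complex conjugation. For $h\ne0$ define
\[
Y(u,h)\coloneqq\sqrt{\mu(h)/\mu(0)}\sum_{\text{points at }u}\zeta_0\overline{\zeta_h}=e^{i(\theta(u+h)-\theta(u))}W(u,h),
\]
where $W$ is the same expression in $\zeta'$. Then $\E W(u,h)=\rho\mu(h)|\x(u)\x(u+h)|$. The next lemma lets us use the same photons again at every scale.

\begin{lem}\label{reuse}
Condition on the number of points at $u$ and on their coordinates $\zeta'_n$ with $|n|\le r$. Then the points are independent, and for each of them $\sum_{|h|>r}\beta_h\overline{\zeta'_h}$ has conditional $L^6$ norm at most $C\|\beta\|_2$. For $|h|>r$, the conditional mean of $W(u,h)$ is $\gamma(u)\E W(u,h)$, where $\gamma(u)$ does not depend on $h$ and $\|\gamma(u)-1\|_{L^6}\le C\rho^{-1/2}$ uniformly in $r$.
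\end{lem}

\begin{proof}
Split $\Phi=\Phi_0+\Phi_1$ according to whether $|n|\le r$. Let $D=1+|\Phi_0|^2+\int|\Phi_1|^2$, where the integral is with respect to Haar measure. The remaining coordinates of a point have density $(1+|\Phi|^2)/D\le2+2|\Phi_1|^2$. The moment bound follows from the Cauchy--Schwarz and Khintchine inequalities.

The conditional mean of $\overline{\zeta'_h}$ is $\sqrt{\mu(h)}|\x(u+h)|\overline{\Phi_0}/D$. Thus
\[
\gamma(u)=\frac1{\rho\sqrt{\mu(0)}\,|\x(u)|}\sum_{\text{points at }u}\frac{\zeta'_0\overline{\Phi_0}}D .
\]
The revealed coordinates form a Poisson process of intensity $\rho D$, so $\E\gamma(u)=1$. The summands are bounded by $1$ and the total intensity is at most $2\rho$. This gives the last bound.
\end{proof}

\noindent\textbf{The weights.}
Fix lattice paths from $0$ to $\e_1$ and to $\e_2$ whose steps, up to sign, lie in the support of $\mu$. Let $r_0$ bound the lengths of these steps. Longer lags will be introduced gradually, with the following weights.

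\begin{lem}\label{weights}
Let $\mu$ be regular. There is a $\kappa=\kappa(\mu)$ such that, for every $M\ge2$ and $\sigma\in(0,1]$, there is a function $\chi:\Z^2\to[0,1]$ vanishing for $|h|\le r_0$ with the following properties. The matrices
\[
S_k\coloneqq I+\sum_{|h|\le M^{k-1}}\chi(h)\mu(h)hh^T\qquad(k\ge0)
\]
have condition number at most $\kappa$, and their traces $s_k$ satisfy
\[
s_{k+1}\le(1+\sigma)s_k,\qquad\sum_{M^{k-1}\le d}s_k^{-1}\le C(\mu,M,\sigma)\,G(d).
\]
\end{lem}

\begin{proof}
Under (R1), take $\chi(h)=t\in(0,1]$ for $|h|>r_0$. Both eigenvalues of $S_k$ are comparable to $1+tv(M^{k-1})$, uniformly in $t$ and $M$. The bound on $s_{k+1}/s_k$ holds for all large $k$, uniformly in $t$, by (R1). It holds for the remaining $k$ once $t$ is small.

Under (R2), we may enlarge $K$ and choose $r_1\ge r_0$ so that the matrices $V(K^{j+1}r_1)-V(K^jr_1)$, $j\ge0$, have bounded condition numbers and traces at least $2^j$. Let $\chi=0$ for $|h|\le r_1$. On the $j$-th annulus let $\chi$ be the constant that reduces the trace to $t(1+t)^j$. This is at most $t$ times the total trace of $I$ and the earlier annuli, so the condition numbers of the $S_k$ are bounded independently of $t$ and $M$. Finally, $s_k$ grows geometrically, and $s_{k+1}/s_k\le(1+t)^{3+\log_KM}\le1+\sigma$ for small $t$.
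\end{proof}

Put $\Delta_k=S_{k+1}-S_k$, $\nu_k=\tr\Delta_k$ and $\lambda_k=(\rho s_k)^{-1/2}$. We will estimate the phase differences of adjacent blocks of side $M^k$ with error $O(\lambda_k)$.

\medskip\noindent\textbf{The estimator.}
A \emph{field} is a map $\eta:\Z^2\to\mathbb{R}^2$, whose $l$-th component at $b$ is attached to the edge from $b$ to $b+\e_l$. Let $\eta(b,b')$ be its signed sum along the path from $b$ to $b'$ that runs first horizontally and then vertically. Let $\nabla$ denote forward differences. Let $\pi_k(u)=\lfloor u/M^k\rfloor$, and call the fibers of $\pi_k$ the \emph{$k$-cells}.

Let $\langle t\rangle\in[-\pi,\pi]$ represent $t$ modulo $2\pi$, with ties broken by independent fair signs. Given finitely many angles $t_b$, let $b^*$ be the first index minimizing $\rms_b\langle t_b-t_{b^*}\rangle$, and set
\[
\mean_bt_b\coloneqq t_{b^*}+\avg_b\langle t_b-t_{b^*}\rangle .
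\]
This mean commutes with rotations and reflections of the circle. It equals the ordinary average if all $|t_b|<\pi/2$. For any angle $t$, the minimum defining $b^*$ is at most $2\rms_b\langle t_b-t\rangle$. The triangle inequality then gives
\begin{equation}\label{mean}
|\langle\mean_bt_b-t\rangle|\le5\rms_b\langle t_b-t\rangle .
\end{equation}

At level $k$ we will have unobserved block phases $\theta_k(b)$, and \emph{observed} angles $a_k$ and $y_k$, such that modulo $2\pi$
\begin{equation}\label{state}
a_k=\nabla\theta_k+\eta_k,\qquad y_k(u)=\theta(u)-\theta_k(\pi_ku)+H_k(u),\qquad H_k(u)\coloneqq\sum_{j<k}\tau_j(\pi_ju).
\end{equation}
The errors $\eta_k$ and $\tau_j$ are real and uniformly bounded. Thus $y_k$ estimates the phase inside each $k$-cell up to a constant, and $a_k$ estimates the differences of these constants.

At level $0$ take $\theta_0=\theta$ and $y_0=0$. Obtain $a_0$ by summing $\pm\arg Y$ along translates of the two fixed paths, using an independent uniform angle when $Y=0$. Since $|\arg W|\le\pi|W-\E W|/\E W$, we have
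\begin{equation}\label{base}
\|\eta_0(b)\|_{L^6}\le C\rho^{-1/2}.
\end{equation}
We pass from level $k$ to level $k+1$ in two steps.

\emph{Step 1: adding the lags $M^{k-1}<|h|\le M^k$.} Summing over these $h$ and over $u$ with $\pi_ku=b$, compute
\[
T_k(b)=\frac1{\rho M^k}\sum_{u,h}\frac{\chi(h)\,h}{\alpha(u)\alpha(u+h)}\,
\im\Big(Y(u,h)\,e^{-i[y_k(u+h)-y_k(u)+a_k(\pi_ku,\pi_k(u+h))]}\Big).
\]
By \eqref{state}, the quantity inside $\im$ equals $W(u,h)e^{-iX(u,h)}$, where
\[
X(u,h)=H_k(u+h)-H_k(u)+\eta_k(\pi_ku,\pi_k(u+h)).
\]
Set $a'_k=a_k+S_{k+1}^{-1}T_k$ and $\eta'_k=\eta_k+S_{k+1}^{-1}T_k$.

\emph{Step 2: merging blocks.} The \emph{children} of $B\in\Z^2$ are the $b$ with $\pi_1b=B$. Choose the first child $b_0$ that minimizes
\[
\rms_{b,b'}\big\langle a'_k(b_0,b)+a'_k(b,b')-a'_k(b_0,b')\big\rangle,
\]
where $b,b'$ range over the children of $B$. Put $\ell(b)=a'_k(b_0,b)$ and define
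\begin{gather*}
\theta_{k+1}(B)=\mean_b\big(\theta_k(b)-\ell(b)\big),\qquad\tau_k(b)=\langle\ell(b)-\theta_k(b)+\theta_{k+1}(B)\rangle,\\
a_{k+1}(B)_l=\mean_b\big(\ell(b)+a'_k(b,b+M\e_l)-\ell(b+M\e_l)\big),\qquad y_{k+1}(u)=y_k(u)+\ell(\pi_ku).
\end{gather*}
Then \eqref{state} holds at level $k+1$, with
\begin{equation}\label{neweta}
\eta_{k+1}(B)_l=\big\langle\mean_b\big(\tau_k(b)+\eta'_k(b,b+M\e_l)-\tau_k(b+M\e_l)\big)\big\rangle .
\end{equation}

The phases $\theta_k$ cancel in every choice made above. All errors are therefore functions of the rotated points, of $\alpha$, and of the auxiliary random signs and angles. They have two further properties, both by induction on $k$.

First, they are \emph{odd}: they change sign when the rotated points are conjugated and the auxiliary variables are reversed. This operation preserves the law, so odd variables are centered.

Second, they are \emph{local}: $\eta_k(b)$, and $H_k$ on the cell $b$, depend only on randomness attached to the $k$-cells within distance $R$ of $b$. Here $R\ge2$ depends only on the two fixed paths. Indeed, Step 1 increases the range to $R+1$, and Step 2 reduces it to $2$ as soon as $M>R$. Hence \eqref{ros} and \eqref{burk} apply to these variables with constants independent of $M$ and $k$.

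\medskip\noindent\textbf{Linearizing the two steps.}
Define $(\mathcal{A}\eta)(B)_l=\avg_b\eta(b,b+M\e_l)$ and $\overline\tau_k(B)=\avg_b\tau_k(b)$, with averages over the children of $B$.

\begin{lem}\label{merge}
Let $M$ be large, let $L=\sup_b\|\eta'_k(b)\|_{L^6}$, and write $\eta_{k+1}=\mathcal{A}\eta'_k+J_k$. Then at every site
\[
\|\tau_k\|_{L^6}\le C_ML,\qquad\|J_k\|_{L^2}+\|\overline\tau_k\|_{L^2}\le C_ML^3,\qquad\|J_k\|_{L^6}\le CM^{-1/6}L+C_ML^3 .
\]
\end{lem}

\begin{proof}
Fix $B$. Define a seminorm $\mathcal{X}(\eta)$ as the sum of five terms. Three are $\rms_{b,b'}\eta(b,b')$, taken over the children of $B$, of $B+\e_1$ and of $B+\e_2$. The other two are $\rms_b\eta(b,b+M\e_l)$ for $l=1,2$, taken over the children of $B$. Only $O(M^2)$ edges occur, and each lies on a fraction $O(1/M)$ of the paths. Hence $\mathcal{X}(\eta)\le CM^{-1/2}\sum_{\text{edges}}|\eta|$.

Write $\mathcal{X}=\mathcal{X}(\eta'_k)$. Averaging over $b_0$ shows that the minimum in Step 2 is at most $3\mathcal{X}$. So $\rms_{b,b'}\langle\eta'_k(b_0,b)-\eta'_k(b_0,b')\rangle\le4\mathcal{X}$. By \eqref{mean}, $\rms_b\tau_k(b)\le C\mathcal{X}$ for each of the three parents. By \eqref{mean} and \eqref{neweta}, it follows that $|J_k(B)|+|\overline\tau_k(B)|\le C\mathcal{X}$.

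If $\mathcal{X}\le M^{-2}/10$, then every path sum involved has modulus at most $1/10$. All the means are then ordinary averages, so $\overline\tau_k=0$ at the three parents and $J_k(B)=0$. The edges with $|\eta'_k|\le M^{-4}$ contribute at most $CM^{-3}\le M^{-2}/20$ to $\mathcal{X}$. In all cases, therefore,
\[
|J_k(B)|+|\overline\tau_k(B)|\le CM^{-1/2}\sum_{\text{edges}}|\eta'_k|\,\mathbf{1}\{|\eta'_k|>M^{-4}\}.
\]
Each of the $O(M^2)$ summands has $L^2$ norm at most $M^8L^3$ and $L^6$ norm at most $L$. This gives the $L^2$ bound. For the $L^6$ bound, center the summands and apply \eqref{ros}, noting that $M^{-1/2}(M^2)^{1/6}=M^{-1/6}$.
\end{proof}

Let $\F_k$ be generated by $\alpha$, the auxiliary variables, the numbers of points, and the coordinates $\zeta'_n$ with $|n|\le\max\{r_0,M^{k-1}\}$. The errors at level $k$ are $\F_k$-measurable. Step 1 can be written as
\begin{equation}\label{kalman}
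S_{k+1}\eta'_k=S_k\eta_k+N_k+E_k,\qquad N_k=T_k-\E[T_k\mid\F_k],\qquad E_k=\Delta_k\eta_k+\E[T_k\mid\F_k].
\end{equation}
Let $k_*$ be the least integer with $M^{k_*}>d$. For a parameter $A\ge1$ set
\[
\Gamma=\sum_{k\le k_*}\lambda_k^2,\qquad\varepsilon=(A^2\Gamma)^{1/3},
\]
and assume that $\varepsilon\le1$. For a deterministic, finitely supported field $g$ write
\[
(g,\eta)=\sum_bg(b)\cdot\eta(b),\qquad[g]=\|\nabla g\|_2+\|g\|_6 .
\]

\begin{lem}\label{inject}
Let $k\le k_*$. Suppose that at every site $\|\eta_k\|_{L^6}\le A\lambda_k$, and $\|\eta'_j\|_{L^6}\le CA\lambda_j$ for $j<k$. Then on every $k$-cell
\begin{equation}\label{H}
\E\avg_uH_k(u)^2\le C_MA^2\Gamma .
\end{equation}
Moreover, for every $g$,
\begin{align}
\|(g,N_k)\|_{L^6}&\le C\sqrt{\nu_k/\rho}\,\|g\|_2,\label{N}\\
\|(g,E_k)\|_{L^6}&\le C_M\nu_k\lambda_k\big((1+\varepsilon A)\|g\|_2+A[g]\big).\label{E}
\end{align}
\end{lem}

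\begin{proof}
The functions $\tau_j(\pi_ju)-\overline\tau_j(\pi_{j+1}u)$, $j<k$, are orthogonal on each $k$-cell. By Lemma \ref{merge},
\[
\big(\E\avg H_k^2\big)^{1/2}\le C_M\Big(\sum_{j<k}A^2\lambda_j^2\Big)^{1/2}+C_M\sum_{j<k}A^3\lambda_j^3 .
\]
This proves \eqref{H}, and the same bound at all lower levels.

Given $\F_k$, the variable $(g,N_k)$ is a sum of independent centered terms, one for each point. By Lemma \ref{reuse}, the term of a point at $u$ has conditional $L^6$ norm at most $C\rho^{-1}M^{-k}\sqrt{\nu_k}\,|g(\pi_ku)|$. The number of points at $u$ has $L^3$ norm $O(\rho)$. Applying \eqref{burk} conditionally, and then Minkowski's inequality in $L^3$, gives \eqref{N}.

To prove \eqref{E}, fix a lag $h$ used in Step 1. Put $F(b)=g(b)\cdot h$ and
\[
z(u)=\overline{\gamma(u)}\,\frac{|\x(u)\x(u+h)|}{\alpha(u)\alpha(u+h)} .
\]
By Lemma \ref{reuse} and \eqref{amp}, $\|z(u)-1\|_{L^6}\le C\rho^{-1/2}$. Lemma \ref{reuse} also gives $(g,E_k)=-\sum_h\chi(h)\mu(h)M^kI_h$, where
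\[
I_h=M^{-2k}\sum_uF(\pi_ku)\im\big(z(u)e^{iX(u,h)}\big)-M^{-k}\sum_bF(b)\,h\cdot\eta_k(b).
\]
Since $\sum_h\chi(h)\mu(h)M^k|h|\le M\nu_k$, it suffices to show that
\begin{equation}\label{I}
\|I_h\|_{L^6}\le C_M\lambda_k\big((1+\varepsilon A)\|F\|_2+A[F]\big).
\end{equation}
The inequality $s_{j+1}\le2s_j$ implies that
\begin{equation}\label{geom}
\sum_{j\le k}M^{j-k}\lambda_j\le C\lambda_k,\qquad\rho^{-1/2}M^{-j}\le C\lambda_j .
\end{equation}
Write $\im(z(u)e^{it})=t+\Psi_u(t)$. This splits $I_h$ into three parts.

\emph{The part linear in $\eta_k$.} The average of $\pi_k(u+h)-\pi_ku$ over a $k$-cell is exactly $M^{-k}h$. This part therefore equals $(F',\eta_k)$, where each component of $F'$ is the convolution of $F$ with a bounded kernel of bounded support and total mass zero. Thus $\|F'\|_2\le C\|\nabla F\|_2$. By \eqref{burk}, the part has norm at most $CA\lambda_k\|\nabla F\|_2$.

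\emph{The part linear in $H_k$.} After a change of variables it becomes
\[
\sum_{j<k}M^{-2k}\sum_u\tau_j(\pi_ju)\big(F(\pi_k(u-h))-F(\pi_ku)\big).
\]
Group the inner sum by $(j+1)$-cells and apply \eqref{burk}. The $j$-th term has norm at most $C_MM^{j-k}A\lambda_j\|\nabla F\|_2$. By \eqref{geom}, the total is at most $C_MA\lambda_k\|\nabla F\|_2$.

\emph{The part involving $\Psi$.} Let $X_j(u)=H_j(u+h)-H_j(u)$ for $j\le k$, and let $X_{k+1}(u)=X(u,h)$. Then
\[
\Psi_u(X(u,h))=\im z(u)+\sum_{j\le k}\big(\Psi_u(X_{j+1}(u))-\Psi_u(X_j(u))\big).
\]
The variable $\im z(u)$ is odd and involves only the sites $u$ and $u+h$. It contributes at most $C\rho^{-1/2}M^{-k}\|F\|_2\le C\lambda_k\|F\|_2$.

Let $Z_j(Q)$ be the average of the $j$-th difference over a cell $Q$ of level $\min\{j+1,k\}$. It is odd, and it depends only on randomness near $Q$ and near $Q+h$. For fixed $j$, these variables therefore split into boundedly many independent families. Since $|\Psi_u'(t)|\le|z(u)-1|+\min\{2,|t|\}$, we have
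\[
|Z_j(Q)|\le\max_Q|X_{j+1}-X_j|\cdot\big(\avg_Q|z-1|+\avg_Qm\big),\qquad m\coloneqq\min\{2,|X_j|+|X_{j+1}|\}.
\]
We bound the three ingredients separately.
\begin{itemize}
\item The maximum is bounded by a constant, and its $L^6$ norm is at most $C_MA\lambda_j$.
\item The average of $|z-1|$ has expectation at most $C\rho^{-1/2}\le C\varepsilon$. Its centered part has $L^6$ norm at most $C\rho^{-1/2}M^{-j}\le C\lambda_j$.
\item The set $Q+h$ meets at most four cells of the level of $Q$. So \eqref{H} gives $\|\avg_Qm\|_{L^3}\le(2\,\E\avg_Qm^2)^{1/3}\le C_M\varepsilon$.
\end{itemize}
By H\"older's inequality,
\[
\|Z_j(Q)\|_{L^2}\le C_M(1+\varepsilon A)\lambda_j,\qquad\|Z_j(Q)\|_{L^6}\le C_MA\lambda_j .
\]
By \eqref{ros}, the $j$-th differences contribute at most $C_MM^{j-k}\lambda_j\big((1+\varepsilon A)\|F\|_2+A\|F\|_6\big)$. Summing with \eqref{geom} proves \eqref{I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
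We show by induction that, for suitable $M$, $\sigma$ and $A$ and for small $\Gamma$,
\begin{equation}\label{claim}
\sup_b\|\eta_k(b)\|_{L^6}\le A\lambda_k\qquad(0\le k\le k_*).
\end{equation}
The case $k=0$ is \eqref{base}. Assume the claim at all levels below $k$. If $C_M\sigma\le1$, then \eqref{kalman} and Lemma \ref{inject} give $\|\eta'_j\|_{L^6}\le CA\lambda_j$ successively for $j=0,\dots,k-1$, with $C$ independent of $M$. Thus Lemmas \ref{merge} and \ref{inject} apply at all these levels.

Bounding $\eta_k$ in terms of $\eta_{k-1}$ alone would lose a constant factor at every level. Instead we expand $\eta_k$ back to level $0$. Let $P$ be the adjoint of $\mathcal{A}$, and let $(P_0f)(b)=f(\pi_1b)/M$. The map $P_0$ is an isometry of $\ell^2$ that commutes with constant matrices. It satisfies
\[
\|\nabla P_0f\|_2=M^{-1/2}\|\nabla f\|_2,\qquad\|P_0f\|_6=M^{-2/3}\|f\|_6 .
\]
The $l$-th component of $Pf$ is the average of the translates of $(P_0f)_l$ by $0,\e_l,\dots,(M-1)\e_l$. Consequently
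\begin{equation}\label{P}
\|(P-P_0)f\|_2\le\|\nabla f\|_2,\qquad[Pf]\le CM^{-1/2}[f].
\end{equation}

Let $f$ be a coordinate vector supported at a single site. Define
\[
g_k=S_k^{-1}f,\qquad g_j=S_{j+1}^{-1}PS_{j+1}g_{j+1}\quad(j<k).
\]
For large $M$, \eqref{P} gives $[g_j]\le\frac14[g_{j+1}]$ and $\|g_j\|_2\le\|g_{j+1}\|_2+\kappa[g_{j+1}]$. Hence
\begin{equation}\label{g}
\|g_j\|_2\le C/s_k,\qquad[g_j]\le C4^{j-k}/s_k .
\end{equation}
Iterating \eqref{kalman} and $\eta_{j+1}=\mathcal{A}\eta'_j+J_j$ yields the exact identity
\begin{equation}\label{expand}
(f,\eta_k)=(g_0,\eta_0)+\sum_{j<k}(g_j,N_j)+\sum_{j<k}(g_j,E_j)+\sum_{j<k}(S_{j+1}g_{j+1},J_j).
\end{equation}
We bound its four terms in $L^6$ using \eqref{g} and the elementary inequalities
\[
s_j\lambda_j\le s_k\lambda_k,\qquad\nu_j\le\sigma s_j,\qquad\sum_{j<k}\nu_j\le s_k,\qquad\sum_{j<k}\nu_j\lambda_j\le Cs_k\lambda_k .
\]
The first term is at most $C\rho^{-1/2}/s_k\le C\lambda_k$. The second is a martingale sum. By \eqref{burk} and \eqref{N}, it is at most
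\[
Cs_k^{-1}\Big(\sum_{j<k}\nu_j/\rho\Big)^{1/2}\le C\lambda_k .
\]
By \eqref{E}, the third is at most $C_M(1+\varepsilon A+\sigma A)\lambda_k$. By \eqref{ros} and Lemma \ref{merge}, the fourth is at most
\[
\sum_{j<k}\frac{s_j}{s_k}\big(C_MA^3\lambda_j^3+C4^{j-k}M^{-1/6}A\lambda_j\big)\le\big(C_M\varepsilon^3+CM^{-1/6}\big)A\lambda_k .
\]
Altogether,
\[
\|\eta_k(b)\|_{L^6}\le\Big(C_M+\big(CM^{-1/6}+C_M\sigma+C_M\varepsilon\big)A\Big)\lambda_k .
\]
Choose $M$ with $CM^{-1/6}\le1/4$. Then choose $\sigma$ with $C_M\sigma\le1/4$, and set $A=4C_M$. This order is legitimate because $\kappa$ does not depend on $M$ or $\sigma$. The induction closes whenever $C_M\varepsilon\le1/4$, that is, whenever $\Gamma\le c$ for a constant $c=c(\mu,p)$.

Suppose that $\Gamma\le c$, and set $\widehat\x(u)=\alpha(u)e^{iy_{k_*}(u)}$. The square $[d]^2$ lies in a single $k_*$-cell, of side at most $Md$. By \eqref{amp}, \eqref{state} and \eqref{H}, the expected loss is $O(\rho^{-1}+\Gamma)$. By Lemma \ref{weights}, this is $O(G(d)/\rho)$. If instead $\Gamma>c$, then $G(d)/\rho$ is bounded below, and the estimator $\widehat\x=0$ suffices.
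\end{proof}

\section{Examples: Dose Bounds for Specific Probes and Masks}

We now apply the theorems to focused probes. We then adapt the estimator to two measurement systems that involve no changing phases.

\subsection{Hard-Edged Apertures}
Let $\mathcal{O}$ be a connected Lipschitz domain whose closure lies in $(-\frac12,\frac12)^2$. Let the aberration $\phi$ be any real Lipschitz function. The focused probe is given by $\widehat{\mathbf{w}}=|\mathcal{O}|^{-1/2}\mathbf{1}_{\mathcal{O}}e^{i\phi}$. A disc with $\phi=0$ gives the Airy pattern.

\begin{corollary}\label{aperture}
For $\mu=|\mathbf{w}|^2$ we have $R_d(U_*,\rho)\asymp\min\{q^2,1/\rho\}$, uniformly in $d\ge2$.
\end{corollary}

\begin{proof}
No nonzero translation of $\T^2$ preserves $\mathcal{O}$. Hence $|\widehat\mu(\xi)|<1$ for $\xi\ne0$, and our standing assumptions hold after a choice of origin. For small $\xi$,
\[
\sum_h\mu(h)(1-\cos2\pi h\cdot\xi)=\tfrac12\|\widehat{\mathbf{w}}-\widehat{\mathbf{w}}(\cdot+\xi)\|_{L^2(\T^2)}^2\asymp|\xi| .
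\]
Averaging over $|\xi|\le1/r$ gives $v(r)\le Cr$ and $\sum_{|h|>r}\mu(h)\le C/r$. Therefore $c|\xi|\le2\pi^2\xi^TV(r)\xi+C/r$. Taking $|\xi|$ to be a large multiple of $1/r$ shows that both eigenvalues of $V(r)$ have order $r$. Thus $\mu$ is regular and $G$ is bounded.
\end{proof}

If the pupil is instead tapered so that $\widehat{\mathbf{w}}\in H^1(\T^2)$, then $\mu$ has finite second moment. By Theorem \ref{lower}, a dose of order $\log d$ is then necessary.

\subsection{Windowed Fourier Measurements with a Fixed Window}

\begin{corollary}\label{fixed}
Let $\delta\ge2$. For almost every unit window $\mathbf{w}$ supported on $[\delta]^2$, the ordinary spectrogram $U$ satisfies $R_d(U,\rho)\asymp\min\{q^2,(\log d)/\rho\}$, with constants depending on $\mathbf{w}$ and $q/p$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound we begin with Wigner distribution deconvolution \cite{RB}. Put $Q_h(u)=\x(u+h)\overline{\x(u)}$. The spectrogram at shift $t$ has Fourier coefficients
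\[
B_t(h)\coloneqq\int|U(\x(t+\cdot))|^2e(h\cdot\omega)\,d\omega=\sum_n\mathbf{w}(n+h)\overline{\mathbf{w}(n)}\,Q_h(t+n).
\]
Let $\mathcal{H}=\{(\delta-1,0),(\delta-1,1),(0,\delta-1),(1,\delta-1)\}$, a set that generates $\Z^2$. For $h\in\mathcal{H}$, the symbol of this convolution is a monomial times a polynomial in one variable. The coefficients of that polynomial are products of entries of $\mathbf{w}$ on two opposite sides of the square. For almost every $\mathbf{w}$ it has no zero on the unit circle. Wiener's lemma then gives $\beta_h\in\ell^1$ with $Q_h(u)=\sum_t\beta_h(u-t)B_t(h)$.

Let $\Lambda=\sum_{h\in\mathcal{H}}\|\beta_h\|_1$. Give each photon $(t,\omega)$ a label $(u,h)$ with probability $|\beta_h(u-t)|/\Lambda$. Give it also a mark $\zeta$ on the unit circle, with density $1+\re\big(e^{i\arg\beta_h(u-t)}e(h\cdot\omega)\overline\zeta\big)$. The marks with different labels form independent Poisson processes, with intensities
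\[
\frac\rho\Lambda\Big(\sum_t|\beta_h(u-t)|B_t(0)+\re\big(Q_h(u)\overline\zeta\big)\Big).
\]
Each intensity is exactly symmetric about the direction of $Q_h(u)$. The sum $Y(u,h)$ of the marks has mean $\rho Q_h(u)/(2\Lambda)$ and deviation $O(\sqrt\rho)$ in $L^6$.

These sums provide an odd, local error $\eta_0$ satisfying \eqref{base}. When $\chi=0$, the estimation of the phases in the proof of Theorem \ref{upper} uses nothing else about the data. It gives mean squared error $O((\log d)/\rho)$.

Finally, each $\e_l$ is a difference of two elements of $\mathcal{H}$. So the ratios of adjacent moduli of $\x$, and hence $|\x(u)|^2=|Q_h(u)|\,|\x(u)|/|\x(u+h)|$, are Lipschitz functions of finitely many of the $|Q_h|$. The moduli can therefore be estimated with mean squared error $O(1/\rho)$.
\end{proof}

\subsection{Weighted Two-Shot Masks}
The two-shot masks of \cite{IPSV,IMP} have a version adapted to any illumination. Let $\mathbf{1}_h$ be the indicator function of $\{h\}$, and define
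\[
\mathbf{m}_0=\sqrt{\mu(0)/2}\;\mathbf{1}_0,\qquad\mathbf{m}_{h,j}=\sqrt{\mu(0)\mu(h)/8}\,\big(\mathbf{1}_0+i^j\mathbf{1}_h\big)\qquad(h\ne0,\ 0\le j\le3).
\]
These deterministic masks satisfy \eqref{system}.

\begin{corollary}
Theorem \ref{upper} also holds for this system.
\end{corollary}

\begin{proof}
The counts for $\mathbf{m}_0$ give \eqref{amp}. Mark each photon of $\mathbf{m}_{h,j}$ by a point $\zeta$ with density $1+\re(i^j\overline\zeta)$. For each $(u,h)$, the marks form an independent Poisson process with intensity
\[
\tfrac12\rho\mu(0)\mu(h)\big(|\x(u)|^2+|\x(u+h)|^2+\re(Q_h(u)\overline\zeta)\big).
\]
Let $Y(u,h)$ be $4/\mu(0)$ times their sum. It has the same mean and the same symmetry as before. Let $\F_k$ reveal the lags $|h|\le\max\{r_0,M^{k-1}\}$, so that now $\gamma=1$.

Only \eqref{N} changes. Rosenthal's inequality adds to it the term $C(\rho^{-5}\nu_k)^{1/6}\|g\|_6$, which is at most $Cs_k\lambda_k[g]$. This adds at most $C\lambda_k$ to the bound on $\eta'_k$ and, by \eqref{g}, to the bound on \eqref{expand}.
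\end{proof}

\section{Discussion and Future Work}

Recurrence rules out a bounded dose for every probe, but we have proved the converse only for regular ones. Two kinds of intensity are excluded: those whose tails become arbitrarily anisotropic, and those for which $v$ alternates forever between slow and rapid growth. It is natural to ask whether transience suffices for these as well. We have also not tracked the dependence of the constants on the width of the probe or on $q/p$, and we have used every shift of the probe.

The most interesting remaining case is the unmodulated focused probe. Corollary \ref{aperture} uses the intensity of the Airy pattern together with changing phases, which make the errors exactly symmetric. For the fixed Airy probe, light from the tail interferes with its own twin image, and our argument does not apply. We do not know whether its ordinary spectrogram allows recovery at bounded dose uniformly over $\mathcal{C}_{p,q}$.

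\end{document}
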